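\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assump}{Assumption}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\Rb}{\bar{\mathsf{R}}}

\title{\LARGE \bf A telescoping proof of submodularity for\\ mobile multi-agent persistent monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a team of mobile agents that patrols finitely many nodes, each agent choosing from a finite set of policies. The reward at a node is a nonnegative, increasing and concave function of the time since its last scan. Rezazadeh and Kia used Karamata's inequality to show that the collected reward, plus a nonnegative nodal importance term for each policy, is monotone increasing and submodular. We give a short proof of their theorem in its full generality. We cut time into slots and let each scan bid for the slots that precede it. The highest bids telescope to the collected reward, which is therefore a sum of maxima. Both properties follow at once. The proof needs no differentiability, no continuity at zero and no case analysis. For completeness, we also derive the $1/2$ guarantee of the sequential greedy algorithm over one planning horizon. A small example illustrates the argument.
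\end{abstract}

\section{Introduction}
In persistent monitoring, mobile sensors return again and again to locations where information builds up while nobody is watching. We work in the model of Rezazadeh and Kia~\cite{RK}. A finite set $\mathcal{A}=\{1,\dots,M\}$ of agents moves among a finite set $\VV$ of nodes. If node $v$ was last scanned at time $\bar t_v$, a scan at time $t$ earns
\begin{align}\label{eq:node}
R_v(t)=\begin{cases}0,&t=\bar t_v,\\ \psi_v(t-\bar t_v),&t>\bar t_v,\end{cases}
\end{align}
where $\psi_v:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ is concave and increasing, not necessarily strictly. The main theorem of~\cite{RK} (Theorem~3.1 there) states that the resulting team utility is a monotone increasing and submodular function of the set of dispatched policies. The performance guarantees of that paper rest on this theorem. The difficulty in proving it is that a new policy inserts many scans among the existing ones, and each of them both earns a reward and reduces the reward of the next scan. Our goal is a proof that does not have to track these interactions.

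\emph{Related work}: The two proofs that we know study the effect of inserting scans into a schedule. The original one~\cite{RK} sorts the gaps between scans and applies Karamata's majorization inequality, through three lemmas and a corollary. It treats monotonicity and submodularity separately. The most direct earlier proof that we know is due to Zolfimoselo, Geroliminis and Kamgarpour~\cite[App.~C]{ZGK}, for a closely related reward in discrete time. They add a single visit and express its gain in four cases, according to which of its neighboring visits exist. They then compare gains by showing that an auxiliary function of two variables is monotone in each.

Rewards that are concave in the idle time also appear in the recharging bandits of Kleinberg and Immorlica~\cite{KI}. Bisnik, Abouzeid and Isler~\cite{BAI} and Dimitrova et al.~\cite{DGMPS} study models in which events arise at a location and may disappear before an agent arrives. That picture is the intuition for our bids. Finally, a sum of maxima of nonnegative weights is the classical facility location objective, whose monotonicity and submodularity are well known~\cite{CFN,NWF}.

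\emph{Statement of contribution}: We show by one telescoping sum that the collected reward in~\cite{RK} is exactly a facility location objective. This gives a single formula for the gain of a whole policy, from which monotonicity and submodularity can both be read off. The theorem belongs to~\cite{RK}, the last step of our proof is the standard facility location computation~\cite{CFN,NWF}, and the greedy analysis is that of Fisher, Nemhauser and Wolsey~\cite{FNW}. Our contribution is the identity~\eqref{eq:key}, which we have not seen stated for this reward, and the proof that it yields. We write out every step and use none of the cited results as a black box.

\section{Problem Formulation}\label{sec:prob}
We begin by recalling the setting of~\cite{RK} over one planning horizon. Let $t^v_0$ be the last time at which node $v$ was scanned before the horizon begins. A \emph{policy} $\pp$ specifies an agent and a finite list of \emph{scans} $(v,t)$, with $v\in\VV$ and $t\ge t_0^v$. The admissible policies of agent $i$ form a nonempty finite set $\PP^i$, and $\PP$ is the disjoint union of these sets. In~\cite{RK}, admissibility is determined by a graph and by travel and scanning times. These details play no role here.

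\begin{assump}\label{as:scan}
A scan $(v,t)$ earns $R_v(t)$ and resets $\bar t_v$ to $t$. Simultaneous scans of one node earn this reward only once.
\end{assump}

For $\QQ\subseteq\PP$, let $t^v_1<\dots<t^v_{c_v}$ be the distinct times after $t^v_0$ at which policies of $\QQ$ scan $v$. These times and their number $c_v\ge0$ depend on $\QQ$. By Assumption~\ref{as:scan}, the collected reward is
\begin{align}\label{eq:R}
\RR(\QQ)=\sum_{v\in\VV}\sum_{j=1}^{c_v}\psi_v(t^v_j-t^v_{j-1}).
\end{align}
The utility of~\cite{RK} adds a \emph{nodal importance} term:
\begin{align}\label{eq:Rbar}
\Rb(\QQ)=\RR(\QQ)+\alpha\sum_{\pp\in\QQ}\ell(\pp),\qquad\alpha\ge0.
\end{align}
In the notation of that paper, $\ell(\pp)=\max_{v\in\bar\VV}\mathsf{L}(v,\pp)$. Here $\mathsf{L}(v,\pp)$ is the reward available near an anchor node $v\in\bar\VV\subseteq\VV$, divided by the time needed to reach $v$ from the end of $\pp$. As in~\cite{RK}, this term is modular: within a planning horizon, $\ell(\pp)$ is a nonnegative number determined by $\pp$. We allow any function $\ell:\PP\to\mathbb{R}_{\ge0}$. The planning problem is
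\begin{align}\label{eq:opt}
\max_{\QQ\subseteq\PP}\ \Rb(\QQ)\quad\text{s.t.}\quad|\QQ\cap\PP^i|\le1,\quad i\in\mathcal{A}.
\end{align}

It remains to fix some terminology and a convention. For $g:2^{\PP}\to\mathbb{R}$ and $\qq\notin\QQ$, write
$$\Delta_g(\qq|\QQ)=g(\QQ\cup\{\qq\})-g(\QQ).$$
The function $g$ is \emph{monotone increasing} if all these gains are nonnegative. It is \emph{submodular} if $\Delta_g(\qq|\QQ_1)\ge\Delta_g(\qq|\QQ_2)$ whenever $\QQ_1\subseteq\QQ_2$ and $\qq\notin\QQ_2$.

Since~\eqref{eq:node} never evaluates $\psi_v$ at zero, we may set $\psi_v(0)=0$. Lowering this one value keeps $\psi_v$ concave and increasing. The only other property of $\psi_v$ that we use is the familiar one that, for each $d\ge0$,
\begin{align}\label{eq:inc}
\begin{gathered}
\psi_v(x+d)-\psi_v(x)\ \text{ is nonnegative}\\
\text{and nonincreasing in }x\ge0.
\end{gathered}
\end{align}
The first part holds because $\psi_v$ is increasing. For the second, let $x<y$. The points $x+d$ and $y$ are convex combinations of $x$ and $y+d$ with exchanged weights. Adding the two concavity inequalities gives $\psi_v(x+d)+\psi_v(y)\ge\psi_v(x)+\psi_v(y+d)$.

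\section{Suboptimal policy design}\label{sec:main}
Problem~\eqref{eq:opt} is solved approximately in~\cite{RK} by Algorithm~\ref{alg:greedy}, in which the agents choose their policies in turn. The following theorem is what justifies this procedure.

\begin{algorithm}[t]
\caption{Sequential greedy selection~\cite{FNW,RK}}\label{alg:greedy}
\begin{algorithmic}[1]
\State $\bar\PP_0\gets\emptyset$
\For{$i=1,\dots,M$}
\State choose $\pp_i\in\PP^i$ maximizing $\Delta_{\Rb}(\pp_i|\bar\PP_{i-1})$
\State $\bar\PP_i\gets\bar\PP_{i-1}\cup\{\pp_i\}$
\EndFor
\State \textbf{return} $\bar\PP_M$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Submodularity of the utility {\cite[Thm.~3.1]{RK}}]\label{thm:main}
Let every $\psi_v$ be nonnegative, increasing and concave. For every $\alpha\ge0$, the function $\Rb$ in~\eqref{eq:Rbar} is monotone increasing and submodular on $2^{\PP}$.
\end{thm}

\begin{proof}
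For each node $v$, cut the time axis at $t^v_0$ and at every time when some policy of $\PP$ scans $v$. Call each interval $e=(a,b]$ between consecutive cuts a \emph{slot} of $v$. Let every scan of $v$ at a time $t\ge b$ \emph{bid}
$$\psi_v(t-a)-\psi_v(t-b)$$
for this slot. By~\eqref{eq:inc}, bids are nonnegative, and a later scan never outbids an earlier one. For $\QQ\subseteq\PP$, let $w_e(\QQ)$ be the highest bid for $e$ among the scans of $\QQ$, or $0$ if there is none.

For a slot of $v$ inside $(t^v_{j-1},t^v_j]$, the earliest bidder in $\QQ$ is the scan at $t^v_j$. These slots tile the interval, so their highest bids telescope:
$$\sum_{(a,b]\subseteq(t^v_{j-1},t^v_j]}\!\!\!\!\big[\psi_v(t^v_j-a)-\psi_v(t^v_j-b)\big]=\psi_v(t^v_j-t^v_{j-1}).$$
Slots after $t^v_{c_v}$ receive no bid from $\QQ$. Summing over all slots of all nodes, we obtain from~\eqref{eq:R} that
\begin{align}\label{eq:key}
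\RR(\QQ)=\sum\nolimits_e w_e(\QQ).
\end{align}
Since $w_e(\QQ\cup\{\qq\})=\max\{w_e(\QQ),w_e(\{\qq\})\}$, for $\qq\notin\QQ$ we have
\begin{align}\label{eq:gain}
\Delta_{\Rb}(\qq|\QQ)=\alpha\ell(\qq)+\sum_e\max\{0,w_e(\{\qq\})-w_e(\QQ)\}.
\end{align}
This gain is nonnegative. It cannot increase when $\QQ$ is enlarged, because no highest bid $w_e(\QQ)$ can decrease.
\end{proof}

The greedy guarantee now follows by the argument of~\cite{FNW}, which we include for completeness.

\begin{thm}[Greedy guarantee over one horizon {\cite[Thm.~3.2]{RK}}]\label{thm:gap}
Under the hypotheses of Theorem~\ref{thm:main}, the output of Algorithm~\ref{alg:greedy} satisfies $\Rb(\bar\PP_M)\ge\frac12\Rb(\PP^\star)$ for every maximizer $\PP^\star$ of~\eqref{eq:opt}.
\end{thm}

\begin{proof}
By monotonicity, we may assume that $\PP^\star=\{\qq_1,\dots,\qq_M\}$ with $\qq_i\in\PP^i$. Add these policies to $\bar\PP_M$ one at a time. By Theorem~\ref{thm:main}, adding $\qq_i$ gains at most $\Delta_{\Rb}(\qq_i|\bar\PP_{i-1})$. By the greedy rule, this is at most $\Delta_{\Rb}(\pp_i|\bar\PP_{i-1})$. Since $\Rb(\emptyset)=0$,
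\begin{align*}
\Rb(\PP^\star)&\le\Rb(\bar\PP_M\cup\PP^\star)\\
&\le\Rb(\bar\PP_M)+\sum_{i=1}^M\Delta_{\Rb}(\pp_i|\bar\PP_{i-1})=2\Rb(\bar\PP_M).\qedhere
\end{align*}
\end{proof}

\subsection{Comments on the proof of Theorem~\ref{thm:main}}
An insertion proof in the style of~\cite{RK,ZGK} has several tasks, even when it avoids majorization. It must compute the gain of one scan according to whether that scan splits a gap, comes last or repeats an existing scan. It must show that these gains are nonnegative. It must compare them for two nested schedules, in which the same scan may fall under different cases. Lastly, it must pass from single scans to whole policies. Identity~\eqref{eq:key} replaces these tasks by an equality about one schedule. Repeated scans, final scans and policies that return to a node several times are all absorbed by the maximum.

The bids have a simple meaning. Imagine that events arise at $v$ at a steady rate and later fade, as in~\cite{BAI,DGMPS}. Let $\psi_v(x)$ be the expected number that arose during the last $x$ time units and are still present. A scan then bids the expected number of events from the slot that survive until the scan takes place. The earliest scan finds the most, and later scans find nothing new. This interpretation is not needed in the proof.

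The proof also makes no use of the fact that the reward depends on the two scan times only through their difference. It therefore gives the following extension.

\begin{cor}[Time-varying rewards]\label{cor:tv}
Replace $\psi_v(t^v_j-t^v_{j-1})$ in~\eqref{eq:R} by $r_v(t^v_{j-1},t^v_j)$. Suppose that $r_v(t,t)=0$ for all $t$ and that, for all $a<b$, the difference $r_v(a,t)-r_v(b,t)$ is nonnegative and nonincreasing in $t\ge b$. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:gap} hold.
\end{cor}

\begin{proof}
Use $r_v(a,t)-r_v(b,t)$ as the bid. The highest bids inside $(t^v_{j-1},t^v_j]$ telescope to $r_v(t^v_{j-1},t^v_j)$, and the remaining steps are unchanged.
\end{proof}

For instance, by~\eqref{eq:inc}, the corollary applies to
$$r_v(s,t)=\gamma_v(t)\,\psi_v\big(\Lambda_v(t)-\Lambda_v(s)\big)$$
with any nonnegative, nonincreasing discount $\gamma_v$ and any nondecreasing cumulative event rate $\Lambda_v$.

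\section{Numerical Example}
Take one node with $t^v_0=0$, and set $\alpha=0$. Let $\psi_v$ interpolate linearly the values $0,4,7,9,10$ at $0,1,2,3,4$ and continue with slope one. Suppose that the possible scan times are $1,2,3,4$. The bids are as follows.
\begin{center}
\begin{tabular}{c|cccc}
scan time&$(0,1]$&$(1,2]$&$(2,3]$&$(3,4]$\\\hline
1&4&--&--&--\\
2&3&4&--&--\\
3&2&3&4&--\\
4&1&2&3&4
\end{tabular}
\end{center}
Let $\QQ_1$ scan only at time $4$, and let $\QQ_2\supset\QQ_1$ scan at times $2$ and $4$. Their highest bids are $(1,2,3,4)$ and $(3,4,3,4)$. These sum to $10=\psi_v(4)$ and $14=2\psi_v(2)$, in agreement with~\eqref{eq:key}. A policy $\qq$ that scans at times $1$ and $3$ has highest bids $(4,3,4,0)$. By~\eqref{eq:gain}, it gains $3+1+1+0=5$ over $\QQ_1$ and $1+0+1+0=2$ over $\QQ_2$. Direct evaluation of~\eqref{eq:R} gives the same values, $15-10$ and $16-14$.

In summary, for nonnegative, increasing and concave node rewards, the collected reward is a sum of highest bids over a fixed set of time slots. This one identity yields the monotonicity and submodularity theorem of~\cite{RK}, and with it the $1/2$ guarantee within each planning horizon.

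\begin{thebibliography}{9}
\bibitem{RK}
N.~Rezazadeh and S.~S. Kia, ``A sub-modular receding horizon solution for mobile multi-agent persistent monitoring,'' \emph{Automatica}, vol.~127, 2021. Theorem numbers refer to arXiv:1908.04425.

\bibitem{ZGK}
Y.~Zolfimoselo, N.~Geroliminis, and M.~Kamgarpour, ``Cooperative multi-agent reinforcement learning with submodular trajectory rewards,'' arXiv:2611.04774, 2026.

\bibitem{KI}
R.~Kleinberg and N.~Immorlica, ``Recharging bandits,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2018.

\bibitem{BAI}
N.~Bisnik, A.~A. Abouzeid, and V.~Isler, ``Stochastic event capture using mobile sensors subject to a quality metric,'' \emph{IEEE Transactions on Robotics}, vol.~23, 2007.

\bibitem{DGMPS}
R.~Dimitrova, I.~Gavran, R.~Majumdar, V.~S. Prabhu, and S.~Esmaeil Zadeh Soudjani, ``The robot routing problem for collecting aggregate stochastic rewards,'' arXiv:1704.05303, 2017.

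\bibitem{CFN}
G.~Cornu\'ejols, M.~L. Fisher, and G.~L. Nemhauser, ``Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms,'' \emph{Management Science}, vol.~23, pp.~789--810, 1977.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Mathematical Programming}, vol.~14, pp.~265--294, 1978.

\bibitem{FNW}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \emph{Mathematical Programming Study}, vol.~8, pp.~73--87, 1978.
\end{thebibliography}

\end{document}
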